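# A Short Proof of Ergodicity for Combocontinuous Adaptive MCMC Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Rosenthal and Yang [8] on Containment and convergence of combocontinuous adaptive MCMC algorithms. For transition kernels with densities, the theorem is proved as stated. For Metropolis-Hastings kernels, its statement omits a non-degeneracy condition which its original proof uses, and we show that it is false without one. We prove it under that condition, and determine exactly when Containment holds in general.

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm chooses its transition kernel $P_\gamma$ while it runs. It may fail to converge to the target $\pi$ even though every fixed $P_\gamma$ does. Roberts and Rosenthal [7] showed that convergence follows from two conditions, Diminishing Adaptation and Containment, of which the second is the hard one to check. Craiu et al. [2] verified it for algorithms which have bounded jumps and continuous densities, and which adapt only inside a compact set. Theorem 1 of [8] extends this to "combocontinuous" densities, which are assembled from finitely many continuous pieces.

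The proof in [8] has three parts. It expands $P_\gamma^n$ over all patterns of accepted and rejected moves, to show that $\|P_\gamma^n(x,\cdot)-\pi\|$ is combocontinuous in $(x,\gamma)$. It generalises Dini's Theorem to such functions. Finally, it imports boundedness in probability from Theorem 5 of [2], whose proof uses Nummelin splitting, a version of Wald's equation, and a further minorisation result for reversible chains. The related arguments of [7, Corollary 3] and of Chotard [1] also rest on continuity of the $n$-step distance in $(x,\gamma)$.

In this paper, we first average that distance over $x\sim\pi$. By stationarity, the average is a continuous function of $\gamma$, so the ordinary Dini's Theorem applies. A one-step inequality then returns us to individual starting points. No $n$-step density is computed, and no continuity in $x$ is used in this argument. We also prove boundedness in probability directly, with a telescoping sum in place of splitting and regeneration. Thus our proof of the theorem quotes no result from [2], [7] or [8].

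The argument shows that the only obstruction to Containment is that the algorithm may settle where almost every proposal is rejected. The stated hypotheses of [8] allow this in the Metropolis-Hastings case, so that case cannot be proved verbatim. Its proof in [8] relies on an unstated condition, called (f) below. We prove the theorem under (f), and give a necessary and sufficient condition for Containment without (f).

Several ingredients are borrowed. The averaged distance is the $\beta$-mixing coefficient of the stationary chain (see [3]). The last-exit decomposition is from Lemma 8 of [2], and the telescoping sum adapts the usual proof of Kac's formula [5]. The passage from Containment to convergence is due to [7]; we include a standard proof (cf. [4]). An infinite reversible measure is used to produce a counterexample in Example 1 of [2].

Below, Sections 2 and 3 give the background and assumptions. Section 4 proves the main result from two lemmas, which are established in Sections 5 and 6. Section 7, which is not needed for the proof, shows that neither half of (f) can be dropped.

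## 2 Background about Adaptive MCMC

Let $(\mathcal X,\eta)$ be a metric space with more than one point, equipped with its Borel $\sigma$-algebra, an origin $0$, and a probability distribution $\pi$. Let $\mathcal Y$ be a compact metric space of indices. For each $\gamma\in\mathcal Y$, let $P_\gamma$ be a Markov kernel which leaves $\pi$ stationary, and put
$$\Delta_n(x,\gamma)=\|P_\gamma^n(x,\cdot)-\pi\|=\sup_A|P_\gamma^n(x,A)-\pi(A)|.$$
Markov kernels contract total variation, so $\Delta_n$ is non-increasing in $n$. Each $P_\gamma$ is assumed Harris ergodic, i.e. $\Delta_n(x,\gamma)\to0$ for every $x$.

An adaptive algorithm starts at a fixed $X_0=x_0$ and selects random indices $\Gamma_n$, with
$$\mathbf P[X_{n+1}\in A\mid X_0,\dots,X_n,\Gamma_0,\dots,\Gamma_n]=P_{\Gamma_n}(X_n,A).$$
It *converges to stationarity* if
$$\sup_A|\mathbf P(X_n\in A)-\pi(A)|\to0.\tag{2.1}$$
It satisfies *Diminishing Adaptation* if
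$$\xi_n:=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0\quad\text{in probability}.\tag{2.2}$$
It satisfies *Containment* if, for every $\epsilon>0$,
$$\{M_\epsilon(X_n,\Gamma_n)\}\text{ is bounded in probability},\tag{2.3}$$
where $M_\epsilon(x,\gamma)=\inf\{n\ge1:\Delta_n(x,\gamma)\le\epsilon\}$.

## 3 Set-Up and Assumptions

We recall the assumptions of [8]. Fix a kernel $P$ which is Harris ergodic to $\pi$, a constant $D>0$, and a compact set $K$. Write $K_r$ for the set of points within distance $r$ of $K$, and let $S=K_{2D}\setminus K_D$.

Let $\lambda$ be a reference measure which is finite on bounded sets and vanishes on every sphere of positive radius. In particular, $\lambda$ has no atoms. All densities are with respect to $\lambda$ and are jointly measurable. Let $I:\mathcal X\to\{1,\dots,m\}$ be measurable, and put $T_i=\{x:I(x)=i\}$.

**(a)** Neither $\{X_n\}$ nor $P$ makes jumps longer than $D$.

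**(b)** When $X_n\notin K$, the law of $X_{n+1}$ given $X_0,\dots,X_n$ is $P(X_n,\cdot)$.

**(c)** There are $M<\infty$ and a probability measure $\mu_*$ on $S$ with $P(x,A)\le M\mu_*(A)$ for all $x\in K_D\setminus K$ and $A\subseteq S$.

**(d)** There are $n_0\ge1$, $\epsilon_0>0$ and a probability measure $\nu_*$ with $P^{n_0}(x,\cdot)\ge\epsilon_0\nu_*$ for all $x\in S$. Moreover, either (1) $\nu_*=\mu_*$, or (2) $P$ is $\pi$-reversible and $\mu_*=\pi(\cdot\mid S)$.

**(e)** $\pi$ has a continuous positive density $g$, and one of the following holds.

- **(e1)** $P_\gamma$ has density $p_\gamma(x,y)=\alpha_{\gamma,I(x)}(x,y)\mathbf 1(\eta(x,y)\le D)$. The $\alpha_{\gamma,i}(x,y)$ are uniformly bounded, and continuous in $(x,\gamma)$ for each $y$.
- **(e2)** $P_\gamma$ is a Metropolis-Hastings kernel with proposal subdensity $q_\gamma(x,y)=\beta_{\gamma,I(x)}(x,y)\mathbf 1(\eta(x,y)\le D)$. The $\beta_{\gamma,i}(x,y)$ are uniformly bounded probability densities in $y$. As in Sections 3 and 8 of [8], they are jointly continuous in $(x,y,\gamma)$.

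Set $w_\gamma=p_\gamma$ under (e1), and $w_\gamma(x,y)=\min[q_\gamma(x,y),\,g(y)q_\gamma(y,x)/g(x)]$ under (e2). In both cases,
$$P_\gamma(x,dy)=[1-a_\gamma(x)]\delta_x(dy)+w_\gamma(x,y)\lambda(dy),\tag{3.1}$$
where $a_\gamma(x)=\int w_\gamma(x,y)\lambda(dy)$ is the probability of moving. Also, for some constant $H$,
$$0\le w_\gamma(x,y)\le H\,\mathbf 1(\eta(x,y)\le D),\qquad \gamma\mapsto w_\gamma(x,y)\text{ is continuous}.\tag{3.2}$$
Apart from $g>0$, this is all that our two lemmas use from (e).

Under (e2), we have $a_\gamma(x)=a_{\gamma,I(x)}(x)$, where
$$a_{\gamma,i}(x)=\int\mathbf 1(\eta(x,y)<D)\,\min\Big[\beta_{\gamma,i}(x,y),\ \frac{g(y)}{g(x)}\beta_{\gamma,I(y)}(y,x)\Big]\lambda(dy).\tag{3.3}$$
The condition left unstated in [8] is the following.

**(f)** Closed bounded subsets of $\mathcal X$ are compact, and $a_{\gamma,i}(x)>0$ for all $\gamma$, all $i$ and all $x\in\overline{T_i}$.

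The proof of Theorem 1 in [8] uses the first half of (f) when it passes from boundedness in probability to a compact set. Lemma 5 of [8] uses the second half when it asserts that a quantity bounded below by $[1-a_{\gamma,i}(x)]^n$ tends to $0$.

**Remark.** Harris ergodicity forces $a_\gamma(x)>0$, and hence gives every open ball of radius $D$ positive measure. So the second half of (f) is automatic if $m=1$, or if the $\beta_{\gamma,i}$ are positive. In particular, (f) holds for the truncated Gaussian proposals on $\mathbb R^d$ considered in [8].

## 4 Main Result

**Theorem 1.** *Consider an adaptive MCMC algorithm satisfying (a)–(e), with $\mathcal Y$ compact.*

1. *Containment (2.3) holds if and only if*
$$\{1/a_{\Gamma_n}(X_n)\}\text{ is bounded in probability}.\tag{4.1}$$
2. *Containment always holds under (e1), and it holds under (e2) with (f).*
3. *If Containment and Diminishing Adaptation (2.2) hold, then the algorithm converges to stationarity as in (2.1).*

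*Proof.* For part 1, assume (4.1), fix $\epsilon,\delta>0$, and let
$$G_L=\{(x,\gamma):\eta(x,0)\le L,\ a_\gamma(x)\ge1/L\}.$$
By (4.1) and Lemma 3 below, there is $L\ge1$ with $\mathbf P((X_n,\Gamma_n)\notin G_L)\le\delta$ for all $n$. By Lemma 2 below, there is $N\ge1$ with $\Delta_N\le\epsilon$ on $G_L$. Hence $\mathbf P(M_\epsilon(X_n,\Gamma_n)>N)\le\delta$ for all $n$, which is Containment.

Conversely, $\pi(\{x\})=0$ gives $\Delta_n(x,\gamma)\ge[1-a_\gamma(x)]^n\ge1-na_\gamma(x)$. So $1/a_\gamma(x)\le2M_{1/2}(x,\gamma)$, and Containment implies (4.1).

For part 2, under (e1) we have $a_\gamma\equiv1$, so (4.1) is trivial. Under (e2), the integrand in (3.3) is lower semicontinuous in $(x,\gamma)$, and by Fatou's Lemma so is $a_{\gamma,i}(x)$. By (f), it is therefore bounded away from $0$ on the compact set $\{x\in\overline{T_i}:\eta(x,0)\le L\}\times\mathcal Y$, for each $i$ and $L$. There are finitely many $i$, so Lemma 3 gives (4.1).

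For part 3, fix $N$ and a set $A$, and let $\phi_j=P_{\Gamma_n}^{N-j}(X_{n+j},A)$ for $0\le j\le N$. Conditioning on the history up to time $n+j$ gives, for $j<N$,
$$|\mathbf E(\phi_{j+1}-\phi_j)|=\big|\mathbf E\big[(P_{\Gamma_{n+j}}-P_{\Gamma_n})P_{\Gamma_n}^{N-j-1}(X_{n+j},A)\big]\big|\le\sum_{k=0}^{j-1}\mathbf E\,\xi_{n+k}.$$
Since $\mathbf E\phi_N=\mathbf P(X_{n+N}\in A)$, it follows that
$$\sup_A|\mathbf P(X_{n+N}\in A)-\pi(A)|\le\mathbf E\,\Delta_N(X_n,\Gamma_n)+N\sum_{k=0}^{N-1}\mathbf E\,\xi_{n+k}.$$
By (2.3), the first term on the right tends to $0$ as $N\to\infty$, uniformly in $n$. By (2.2), the second tends to $0$ as $n\to\infty$ for fixed $N$. This proves (2.1). □

## 5 Lemma About Uniform Convergence

The following lemma replaces both Theorem 4 and Lemma 5 of [8].

**Lemma 2.** *Assume (e), with $\mathcal Y$ compact. Then $\Delta_n\to0$ uniformly on $G_L$, for each $L\ge1$.*

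*Proof.* Let $b_n(\gamma)=\int\Delta_n(x,\gamma)\,\pi(dx)$. We first show that $b_n$ is continuous. For $\gamma,\gamma'\in\mathcal Y$, put
$$d(x)=\int|w_{\gamma'}(x,y)-w_\gamma(x,y)|\,\lambda(dy)\le2.$$
By (3.1), $\|P_{\gamma'}(x,\cdot)-P_\gamma(x,\cdot)\|\le d(x)$. The identity
$$P_{\gamma'}^n-P_\gamma^n=\sum_{k=0}^{n-1}P_\gamma^k(P_{\gamma'}-P_\gamma)P_{\gamma'}^{n-1-k}$$
then gives $|\Delta_n(x,\gamma')-\Delta_n(x,\gamma)|\le\sum_{k=0}^{n-1}(P_\gamma^kd)(x)$. Since $\pi P_\gamma=\pi$,
$$|b_n(\gamma')-b_n(\gamma)|\le n\int d(x)\,\pi(dx).$$
The right side tends to $0$ as $\gamma'\to\gamma$, by (3.2) and bounded convergence, first in $y$ and then in $x$.

The continuous functions $b_n$ decrease pointwise to $0$ on the compact space $\mathcal Y$. So $\sup_\gamma b_n(\gamma)\to0$, by Dini's Theorem.

Now let $s_n=\sup_{G_L}\Delta_n$ (zero if $G_L$ is empty), which decreases to some $s\ge0$. Let $C=\{y:\eta(y,0)\le L+D\}$. For $(x,\gamma)\in G_L$ and $\delta>0$, conditioning on the first step gives
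$$\begin{aligned}\Delta_{n+1}(x,\gamma)&\le[1-a_\gamma(x)]\,\Delta_n(x,\gamma)+H\int_C\Delta_n(y,\gamma)\,\lambda(dy)\\&\le(1-1/L)\,s_n+H\lambda(C\cap\{g<\delta\})+Hb_n(\gamma)/\delta.\end{aligned}$$
Take the supremum over $G_L$ and let $n\to\infty$, to get $s\le LH\lambda(C\cap\{g<\delta\})$. As $\lambda(C)<\infty$ and $g>0$, letting $\delta\downarrow0$ gives $s=0$. □

## 6 Lemma About Boundedness in Probability

The next lemma is the case of Theorem 5 of [2] that we need.

**Lemma 3.** *Assume (a)–(e), and let $A_L=\{x:\eta(x,0)>L\}$. Then $\sup_n\mathbf P(X_n\in A_L)\to0$ as $L\to\infty$.*

*Proof.* Write $B=K_D$, and take $L$ large enough that $A_L\cap B=\emptyset$. Under $\mathbf P_\mu$, let $\{Z_k\}$ be a Markov chain with kernel $P$ and initial law $\mu$, and let $\tau=\inf\{k\ge0:Z_k\in B\}$. Put $h_L(x)=\sup_kP^k(x,A_L)$. Since $P^k(x,\cdot)\to\pi$ in total variation, $h_L\to0$ pointwise as $L\to\infty$.

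Define the exit measures $e_0(A)=\delta_{x_0}(A\setminus B)$ and $e_t(A)=\mathbf P(X_{t-1}\in B,\,X_t\in A\setminus B)$ for $t\ge1$. By (a), a jump out of $B$ starts in $B\setminus K$ and ends in $S$. So $e_t\le M\mu_*$ for $t\ge1$, by (b) and (c). Decomposing according to the last exit from $B$ and using (b),
$$\mathbf P(X_n\in A_L)=\sum_{t=0}^n\int e_t(dx)\,\mathbf P_{\delta_x}(Z_{n-t}\in A_L,\ \tau>n-t).\tag{6.1}$$

If $B$ or $S$ is $\pi$-null, then it is $\lambda$-null, and by (3.1) the process almost surely never jumps into it. The process then has at most one sojourn outside $B$, so $e=\sum_te_t$ has mass at most $1$. Hence (6.1) is at most $\int h_L\,de$, which tends to $0$.

So assume $\pi(B)\pi(S)>0$. By (6.1),
$$\sup_n\mathbf P(X_n\in A_L)\le h_L(x_0)+M\sum_{k\ge0}\mathbf P_{\mu_*}(Z_k\in A_L,\ \tau>k).$$
By dominated convergence, it suffices to show that $\sum_k\mathbf P_{\mu_*}(\tau>k)<\infty$.

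We claim that, for some $j\ge1$ and $c>0$,
$$\mathbf P_\pi(Z_0\in B,\ Z_j\in\cdot\,)\ge c\,\mu_*.\tag{6.2}$$
By ergodicity, we may choose $r$ so large that $\mathbf P_\pi(Z_0\in B,Z_r\in S)$ and $\nu_*P^r(B)$ are both positive. Let $j=r+n_0$. In case (1) of (d), the claim holds with $c=\epsilon_0\mathbf P_\pi(Z_0\in B,Z_r\in S)$. In case (2), it holds because reversibility gives, for $A\subseteq S$,
$$\mathbf P_\pi(Z_0\in B,Z_j\in A)=\int_AP^j(x,B)\,\pi(dx)\ge\epsilon_0\,\nu_*P^r(B)\,\pi(A).$$

Finally, let $u_k=\mathbf P_\pi(\tau>k)$. By (6.2), the Markov property and stationarity,
$$\begin{aligned}c\,\mathbf P_{\mu_*}(\tau>k)&\le\mathbf P_\pi(Z_0\in B;\ Z_j,\dots,Z_{j+k}\notin B)\\&\le\mathbf P_\pi(Z_j,\dots,Z_{j+k}\notin B)-\mathbf P_\pi(Z_0,\dots,Z_{j+k}\notin B)=u_k-u_{k+j}.\end{aligned}$$
The sum over $k$ telescopes, and is at most $j$. □

This completes the proof of Theorem 1.

## 7 Counterexamples

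### 7.1 Vanishing Acceptance Probabilities

**Proposition 4.** *There is an adaptive algorithm, with $\mathcal X$ and $\mathcal Y$ compact, which satisfies (a)–(d), (e2) and Diminishing Adaptation, but neither Containment nor (2.1).*

*Proof.* Let $\mathcal X=[0,4]$, with $\lambda$ Lebesgue measure and $\pi$ uniform. Take $\mathcal Y=[0,1]$, $D=1$, $K=[0,2]$, $T_1=(0,4]$ and $T_2=\{0\}$. Define
$$\sigma_{\gamma,1}(x)=\min[1,\max(\gamma,x)],\qquad\sigma_{\gamma,2}(x)=1,$$
$$\beta_{\gamma,i}(x,y)=\tfrac14\sigma_{\gamma,i}(x)+2\,[1-\sigma_{\gamma,i}(x)]\,(y-3)^+.$$
These are bounded, jointly continuous probability densities in $y$, so (e2) holds. The second term vanishes when $|x-y|\le1$, so
$$w_\gamma(x,y)=\tfrac14\min[\sigma_{\gamma,I(x)}(x),\ \sigma_{\gamma,I(y)}(y)]\,\mathbf 1(|x-y|\le1).$$

This is positive whenever $|x-y|\le1$, so each $P_\gamma$ is $\pi$-irreducible and aperiodic. Such a kernel converges to its stationary distribution in total variation from $\pi$-almost every point [6, Theorem 4]. From any point the chain eventually moves, and its first move has a density. Hence each $P_\gamma$ is Harris ergodic.

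Let $P=P_1$. Then $P_\gamma(x,\cdot)=P(x,\cdot)$ for all $\gamma$ and all $x>2$, so (a) and (b) hold. Conditions (c) and (d) hold with $\mu_*=\nu_*$ uniform on $S=(3,4]$, $n_0=1$ and $M=\epsilon_0=1/4$.

Now take $X_0=1$ and $\Gamma_n=\min(X_n,1)$. Then $\{X_n\}$ is a Markov chain on $(0,4]$. Its kernel $R$ moves with subdensity $\frac14\min(x,1)\mathbf 1(|x-y|\le1)$, and otherwise stays put. This kernel is reversible with respect to the infinite measure $\rho(dx)=dx/\min(x,1)$, and it stays put with probability at least $1/2$. So $R$ is self-adjoint on $L^2(\rho)$ with spectrum in $[0,1]$, and
$$\langle f,f-Rf\rangle_\rho=\tfrac18\iint_{|x-y|\le1}[f(x)-f(y)]^2\,dx\,dy.$$
A fixed vector of $R$ is therefore constant, and hence zero since $\rho$ is infinite. By the spectral theorem, $R^nf\to0$ in $L^2(\rho)$ for every $f\in L^2(\rho)$.

For $f=\mathbf 1_{[\delta,4]}$ with $\delta>0$, this gives $\int_0^4R^nf(y)\,dy\to0$. Since
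$$R^{n+1}f(1)=\tfrac12R^nf(1)+\tfrac14\int_0^2R^nf(y)\,dy,$$
we get $\mathbf P(X_n\ge\delta)=R^nf(1)\to0$. Thus $X_n\to0$ and $\Gamma_n\to0$ in probability, and (2.1) fails. Diminishing Adaptation holds because $\xi_n\le|\Gamma_{n+1}-\Gamma_n|$. Containment fails by Theorem 1, because $a_{\Gamma_n}(X_n)\le X_n/2$. □

**Remark.** Here $a_{0,1}(0)=0$, at a point of $\overline{T_1}\setminus T_1$. The gap in [8] is in the last paragraph of the proof of its Lemma 5, where each piece is treated as a chain which follows the fixed kernel after one step. In the formula for the $i$th piece, the chain goes on using the $i$th proposal until one is accepted, which may never happen.

### 7.2 Non-Compact Bounded Sets

The first half of (f) cannot be dropped either, even with a single positive piece. Keep the kernels above, but take $\mathcal X=(0,4]$, so that $m=1$ and $\beta_{\gamma,1}>0$. Let $K=[\frac12,2]$, $P=P_0$, $X_0=1$ and $\Gamma_n=\mathbf 1(X_n\in K)$. Then (a)–(e) hold with the same constants.

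Suppose that Containment holds. Since $a_0(x)\le x/2$, (4.1) gives $\delta\in(0,\frac12)$ with $\mathbf P(X_n\ge\delta)\ge\frac12$ for all $n$. Moves of length at most $1$ within $[\delta,4]$ have density at least $\delta/4$. So there is $c>0$ with $\mathbf P(X_n\in[\frac12,1])\ge c$ for all $n\ge4$.

Consider the paths which jump from $[\frac12,1]$ to some $y<\frac12$ at time $n-k$, and then stay there until time $n$. They show that
$$1\ge\frac c4\int_0^{1/2}\sum_{k=0}^{n-5}(1-y/2)^k\,dy.$$
As $n\to\infty$, the right side increases to $\frac c2\int_0^{1/2}dy/y=\infty$. This contradiction shows that Containment fails.
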